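\documentclass{article}

\usepackage{natbib}
\usepackage{booktabs}
\usepackage[left=3cm,right=2.5cm,bottom=3.5cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}

\def\bbR{\mathbb{R}}
\def\cX{\mathcal{X}}
\def\cC{\mathcal{C}}
\def\PP{\mathcal{P}}
\def\dist{\mathrm{dist}}
\def\Area{\mathsf{Area}}
\def\Per{\mathsf{Per}}
\def\CCV{\mathrm{CCV}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sharp Constraint Violation Constant of OGD+Projection in the Plane, and Its Violation Profile in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained online convex optimization, a learner picks an action from a convex set $\cX\subset\bbR^d$ of diameter $D$, and only then sees a $G$-Lipschitz convex loss and constraint. \citet{BMVa} proved that the OGD+Projection algorithm, whose static regret is $O(\sqrt T)$, has cumulative constraint violation (CCV) at most $4GDT^{1/3}$ when $d=2$. We find the worst-case CCV of this algorithm in the plane, including its leading constant. On every convex domain with nonempty interior and perimeter $\Per(\cX)$, it equals $(2+o(1))\,G\sqrt{D\,\Per(\cX)}\;T^{1/4}$. Hence the planar bound improves to $(2\sqrt\pi+o(1))GDT^{1/4}$, and $2\sqrt\pi$ cannot be lowered. For every fixed $d\ge2$, we also determine up to constant factors the worst-case sum of the $K$ largest violations, for every $K\le T$ and all step sizes $t^{-\beta}$ with $0\le\beta<1$. The answer is a minimum of $d$ explicit power laws.
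\end{abstract}

\section{Introduction}

We study constrained online convex optimization (COCO). In round $t$, the learner plays a point $x_t$ of a convex set $\cX\subset\bbR^d$. An adversary then discloses a convex loss $f_t$ and a convex constraint $g_t(x)\le0$. The set $\cX^\star$ of actions that obey all $T$ constraints is assumed to be nonempty. The learner is judged by its static regret
\begin{equation}
\mathrm{Regret}_{[1:T]}=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\cX^\star}\sum_{t=1}^Tf_t(x)
\end{equation}
and by its cumulative constraint violation
\begin{equation}
\CCV_{[1:T]}=\sum_{t=1}^T(g_t(x_t))^+ .
\end{equation}
The actions that obey the first $t$ constraints form a convex set $S_t$, and these sets shrink with $t$. The OGD+Projection algorithm of \citet{VS25} takes an online gradient descent (OGD) step and projects onto $S_t$. This paper concerns the worst-case violation of that algorithm.

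\subsection{Prior Work}

\textbf{(A) Time-invariant constraints:} When one known constraint is repeated in every round, violations are tolerated in order to save the cost of projecting \citep{MJY12,YL18}. \citet{YL18} also consider the sum of the squared violations, which gives more weight to large ones.

\textbf{(B) Time-varying constraints:} For adversarial constraints, \citet{Guo22} obtained regret $O(\sqrt T)$ with CCV $O(T^{3/4})$, and \citet{SV24} lowered the CCV to $O(\sqrt T\log T)$. \citet{SV25} showed how to reduce it further at the price of larger regret.

\citet{VS25} bounded the CCV of OGD+Projection by an instance-dependent quantity, using the mean width of $S_t$ as a potential. This potential goes back to work of \citet{MP91} on steepest descent curves. \citet{BMVa} used perimeter and area together to prove $\CCV_{[1:T]}\le4GDT^{1/3}$ for $d=2$. \citet{SS26} proved a bound of $O(\sqrt T)$ in every fixed dimension through self-contracted curves. \citet{SC26} obtained the same rate, with polynomial dependence on $d$, from an algorithm based on convex body chasing.

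In the other direction, \citet{BMVb} showed that OGD+Projection can be forced to incur CCV $\Omega(T^{(d-1)/(2d)})$. Their adversary uses linear losses to lead the iterate through points on concentric spheres, and cuts off each point when it is reached. \citet{SS26} use layered sphere packings for lower bounds against wider classes of algorithms. Table~\ref{tab} collects the bounds.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Reference & Algorithm & Dimension & Worst-case CCV\\
\midrule
\citet{SV24} & surrogate loss & any & $O(\sqrt T\log T)$\\
\citet{SC26} & body chasing & fixed & $O(\sqrt T)$\\
\citet{BMVa} & OGD+Projection & $2$ & $\le4GDT^{1/3}$\\
\citet{SS26} & OGD+Projection & fixed & $O(\sqrt T)$\\
\citet{BMVb} & OGD+Projection & fixed & $\Omega(T^{(d-1)/(2d)})$\\
\textbf{Theorem~\ref{thm:plane}} & OGD+Projection & $2$ & $(2+o(1))G\sqrt{D\,\Per(\cX)}\,T^{1/4}$\\
\textbf{Theorem~\ref{thm:profile}} & OGD+Projection & fixed & $\Theta(V_d(K,\sqrt T))$ for the $K$ worst rounds\\
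\bottomrule
\end{tabular}
\caption{Violation bounds at regret $O(\sqrt T)$. The function $V_d$ is defined in \eqref{eq:V}.}
\label{tab}
\end{table}

\subsection{Open Questions and Our Contribution}

The results above place the planar CCV of OGD+Projection between $T^{1/4}$ and $T^{1/3}$. They do not identify how it depends on the domain or the step sizes, or how the violation can be distributed over the rounds. We answer these questions.

Our main result, Theorem~\ref{thm:plane}, is an asymptotic formula. Let $E_T=G\sum_{t\le T}\eta_t$, where $\eta_t$ is the step size. For $d=2$ and $\eta_t\propto t^{-\beta}$ with $1/3<\beta<1$, the worst-case CCV is
\[
(1+o(1))\,G\sqrt{2\,\Per(\cX)\,E_T}.
\]
Thus the domain enters the leading term only through its perimeter. We keep the two geometric quantities of \citet{BMVa}, but amortize over time, as they suggested. Perimeter and movement account for the leading term, and area pays for a lower-order error.

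Our second result, Theorem~\ref{thm:profile}, holds in every fixed dimension. It gives the worst-case order of the sum of the $K$ largest violations, jointly in $K$ and the step size. For $d=3$ and the usual step size, for example, this order is
\[
\min\{K^{1/2},\ (KT)^{1/5},\ T^{3/8}\}.
\]
The upper bound comes from an induction on the dimension by partial Legendre transforms. The lower bounds in both theorems use the steering adversary of \citet{BMVb} on new point configurations. They apply to OGD+Projection, and we make no claim of optimality among all algorithms.

\section{COCO Problem}

We use the same assumptions as \citet{BMVa}. The norm $\|\cdot\|$ is Euclidean, $B(c,r)$ is a closed ball, and $\PP_S$ is the projection onto $S$.

\begin{assumption}[Convexity]
The set $\cX\subset\bbR^d$ is compact and convex, with diameter $D>0$. All $f_t$ and $g_t$ are convex on $\cX$.
\end{assumption}

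\begin{assumption}[Lipschitzness]
All $f_t$ and $g_t$ are $G$-Lipschitz, and $\nabla f_t(x_t)$ denotes a subgradient of norm at most $G$.
\end{assumption}

\begin{assumption}[Feasibility]
With $S_0=\cX$ and $S_t=\{x\in S_{t-1}:g_t(x)\le0\}$, the set $S_T=\cX^\star$ is nonempty.
\end{assumption}

\begin{definition}
Let $x_t^+=\PP_{S_t}(x_t)$. The projection cost in round $t$ is $p_t=\|x_t^+-x_t\|$, and $P=\sum_{t\le T}p_t$. If $p_t>0$, let $n_t=(x_t^+-x_t)/p_t$.
\end{definition}

Lipschitzness and the optimality condition for a projection give, respectively,
\begin{equation}\label{eq:basic}
(g_t(x_t))^+\le Gp_t,\qquad\qquad \ip{n_t}{y-x_t}\ge p_t\quad\text{for all }y\in S_t .
\end{equation}

For a compact convex $Z\subset\bbR^2$, let $h_Z(u)=\max_{y\in Z}\ip uy$. Cauchy's formula \citep{Sch14} states that $\Per(Z)$ is the integral of $h_Z$ over the unit circle. In particular, the perimeter is monotone under inclusion, $\Per(Z+B(0,\rho))=\Per(Z)+2\pi\rho$, and $2D\le\Per(\cX)\le\pi D$.

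\section{Algorithm for solving COCO}

\begin{algorithm}[H]
\caption{OGD+Projection \citep{VS25}}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} step sizes $\eta_t>0$ and a point $x_1\in\cX$
\For{$t=1,\dots,T$}
\State Play $x_t$, receive $f_t$ and $g_t$, and form $S_t$
\State $y_{t+1}=\PP_{S_{t-1}}(x_t-\eta_t\nabla f_t(x_t))$
\State $x_{t+1}=\PP_{S_t}(y_{t+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

With the usual step size $\eta_t=D/(G\sqrt t)$, the regret is $O(\sqrt T)$ \citep[Lemma 7]{VS25}.

Put $\ell_t=G\eta_t$ and $E_T=\sum_{t\le T}\ell_t$. We have $x_t\in S_{t-1}$, and projections are nonexpansive, so $\|x_{t+1}-x_t^+\|\le\|y_{t+1}-x_t\|\le\ell_t$. Hence the length $\Lambda$ of the polygonal path $x_1,x_1^+,x_2,x_2^+,\dots,x_{T+1}$ satisfies
\begin{equation}\label{eq:length}
\Lambda\le E_T+P .
\end{equation}
The upper bounds use nothing else about the algorithm. All our results also hold for the variant $x_{t+1}=\PP_{S_t}(x_t-\eta_t\nabla f_t(x_t))$, which produces the same iterates on our lower bound instances.

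\subsection{Bounding $\CCV_{[1:T]}$ for $d=2$}

\begin{theorem}\label{thm:plane}
Let $d=2$.
\begin{enumerate}
\item[(i)] There are absolute constants $C,\eps_0>0$ such that, for all step sizes, all $T$ and all $\eps\in(0,\eps_0]$, Algorithm~\ref{alg} satisfies
\[
\CCV_{[1:T]}\le(1+C\eps)\,G\sqrt{2\,\Per(\cX)\,E_T}+C\,GD\,\eps^{-3}\log(T/\eps).
\]
\item[(ii)] Fix a domain $\cX$ with nonempty interior and a point $x_1\in\cX$. Let $\eta_t=D/(Gt^\beta)$ with $1/3<\beta<1$. As $T\to\infty$, the supremum of $\CCV_{[1:T]}$ over all instances is
\[
(1+o(1))\,G\sqrt{2\,\Per(\cX)\,E_T}.
\]
Linear losses and affine constraints suffice for the lower bound.
\end{enumerate}
\end{theorem}

For the usual step size, $E_T\le2D\sqrt T$ and $E_T\sim2D\sqrt T$. Taking $\eps=T^{-1/16}(\log T)^{1/4}$ for large $T$ gives
\begin{equation}
\CCV_{[1:T]}\le2\sqrt\pi\,GD\,T^{1/4}+O\big(GD\,T^{3/16}(\log T)^{1/4}\big).
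\end{equation}
By part (ii), the leading term is attained on the disc.

\begin{rem}
Here is the idea of the proof. Where the boundary of $S_t$ is a nearly horizontal graph, we average the support function over a sliding window of $\alpha$ radians. This charges the projection cost to perimeter at rate $1/\alpha$ and to movement at rate $\alpha/2$. The difficulty is that the iterate can jump cheaply between two sides of a thin part of $S_t$. We therefore restart the argument in phases adapted to the local thickness, and pay for the restarts with area.
\end{rem}

We begin with the estimate for graphs. Fix $\psi>0$. Call $F:\bbR\to\bbR$ \emph{admissible} if it is convex, has slope $-\psi$ for all large negative arguments, and has slope $\psi$ for all large positive ones. The conjugate $F^*(u)=\sup_y(uy-F(y))$ is then finite on $[-\psi,\psi]$.

\begin{lemma}[Sliding window]\label{lem:window}
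Let $F_0\le\dots\le F_N$ be admissible, let $z_1,\dots,z_N\in\bbR$, and let $\alpha,w>0$. Then
\begin{align*}
\sum_{t=1}^N(F_t-F_{t-1})(z_t)\le{}&\frac\alpha2\sum_{t<N}|z_{t+1}-z_t|+\frac1\alpha\int_{-\psi}^{\psi}(F_0^*-F_N^*)\,du\\
&+\frac1w\sum_{t=1}^N\int_{z_t-w}^{z_t+w}(F_t-F_{t-1})\,dy+\alpha w .
\end{align*}
\end{lemma}

\begin{proof}
For admissible $F$, let $\hat F(y)=F(y)+\alpha y^2/(2w)$. By strong convexity, $uy-\hat F(y)$ has a unique maximizer $y(u)$. The map $y(\cdot)$ is the derivative of $\hat F^*$ and is $(w/\alpha)$-Lipschitz. Define
\[
\Psi_F(z)=\max_{a\in\bbR}\frac1\alpha\int_{a-\alpha/2}^{a+\alpha/2}\big(uz-\hat F^*(u)\big)\,du,\qquad\Phi_F=\hat F-\Psi_F .
\]

\emph{Properties of $\Phi_F$.} Fix $z$. The function $\gamma(u)=\hat F(z)+\hat F^*(u)-uz$ is convex, nonnegative and coercive, and its zero set is $\partial\hat F(z)$. The value $\Phi_F(z)$ is the smallest average of $\gamma$ over a window of length $\alpha$. For $\xi\in\partial\hat F(z)$ we have $\gamma(u)\le w(u-\xi)^2/(2\alpha)$. The window centered at $\xi$ therefore shows that $0\le\Phi_F\le\alpha w$.

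An optimal window $I$ contains some $\xi\in\partial\hat F(z)$, since otherwise sliding it toward the zero set would lower the average. This has two consequences. First, $\Psi_F$ is convex and the center of $I$ is a subgradient of $\Psi_F$ at $z$. So $|\Phi_F'|\le\alpha/2$ almost everywhere, and $\Phi_F$ is $(\alpha/2)$-Lipschitz. Second, $y(\xi)=z$, so $|y(u)-z|\le w$ for all $u\in I$.

\emph{One step.} Let $\Delta=F_t-F_{t-1}$, which is bounded, continuous and nonnegative. For $\theta\in[0,1]$, let $F^\theta=F_{t-1}+\theta\Delta$, with maximizers $y^\theta(u)$. Let $\nu^\theta$ be the second derivative of $F^\theta$, regarded as a measure. By Danskin's theorem, $\partial_\theta(\hat F^\theta)^*(u)=-\Delta(y^\theta(u))$.

The function $\theta\mapsto\Psi_{F^\theta}(z_t)$ is Lipschitz. At a point of differentiability, its derivative equals that of the average over a fixed optimal window $I$, because this average touches it from below. The map $y^\theta$ pushes Lebesgue measure forward to $\nu^\theta+(\alpha/w)\,dy$, and it maps $I$ into $[z_t-w,z_t+w]$. Therefore, for almost every $\theta$,
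\[
\partial_\theta\Psi_{F^\theta}(z_t)=\frac1\alpha\int_I\Delta(y^\theta(u))\,du\le\frac1\alpha\int_\bbR\Delta\,d\nu^\theta+\frac1w\int_{z_t-w}^{z_t+w}\Delta\,dy .
\]
Similarly, for all but countably many $u\in(-\psi,\psi)$, the function $uy-F^\theta(y)$ has a unique maximizer, and this map pushes Lebesgue measure on $(-\psi,\psi)$ forward to $\nu^\theta$. So $-\int\Delta\,d\nu^\theta$ is a subgradient of the convex Lipschitz function $\theta\mapsto\int_{-\psi}^\psi(F^\theta)^*du$. Integrating over $\theta$ gives
\begin{equation}\label{eq:psistep}
(\Psi_{F_t}-\Psi_{F_{t-1}})(z_t)\le\frac1\alpha\int_{-\psi}^\psi(F_{t-1}^*-F_t^*)\,du+\frac1w\int_{z_t-w}^{z_t+w}\Delta\,dy .
\end{equation}

\emph{Summation.} Write $\Phi_t=\Phi_{F_t}$. Then $F_t-F_{t-1}=(\Psi_{F_t}-\Psi_{F_{t-1}})+(\Phi_t-\Phi_{t-1})$, and
\begin{equation}\label{eq:abel}
\sum_{t=1}^N(\Phi_t-\Phi_{t-1})(z_t)=\Phi_N(z_N)-\Phi_0(z_1)+\sum_{t<N}\big(\Phi_t(z_t)-\Phi_t(z_{t+1})\big).
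\end{equation}
The right side is at most $\alpha w+\frac\alpha2\sum_{t<N}|z_{t+1}-z_t|$. Adding the sum of \eqref{eq:psistep} over $t$ proves the lemma.
\end{proof}

The next lemma shows that little area is ever removed from thin parts of the sets. For $r>0$, let $Z^{-r}=\{c:B(c,r)\subseteq Z\}$, and let $Z^{\circ r}$ be the union of all discs of radius $r$ contained in $Z$.

\begin{lemma}[Area removed from thin parts]\label{lem:area}
Let $Z_0\subset\bbR^2$ be compact and convex, and let $Z_t=Z_{t-1}\cap H_t$ for closed half-planes $H_t$. For every $r>0$,
\[
\sum_t\Area\big((Z_{t-1}\setminus Z_t)\setminus Z_{t-1}^{\circ r}\big)\le r\,\Per(Z_0).
\]
\end{lemma}

\begin{proof}
Let $n$ be the inward unit normal of $H_t$. If $c\in Z_{t-1}^{-r}\setminus Z_t^{-r}$, then $c-rn$ lies in $Z_{t-1}^{\circ r}$ but not in $H_t$. Hence
\[
\Area\big((Z_{t-1}\setminus Z_t)\cap Z_{t-1}^{\circ r}\big)\ge\Area(Z_{t-1}^{-r})-\Area(Z_t^{-r}).
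\]
So the $t$-th term is at most the decrease in step $t$ of the nonnegative quantity $\Area(Z)-\Area(Z^{-r})$. By the coarea formula, the initial value of this quantity is at most $\int_0^r\Per(Z_0^{-s})\,ds\le r\,\Per(Z_0)$.
\end{proof}

For the rest of the upper bound, fix $0<\eps\le1/100$ and $0<\alpha\le1$, and put $\rho=\eps D/T$. We first thicken the sets and split the cuts into small pieces.

\begin{lemma}[Small cuts]\label{lem:small}
There are points $\bar x_1,\dots,\bar x_N$, closed half-planes $H_t$, and sets $Z_0=\cX+B(0,\rho)$ and $Z_t=Z_{t-1}\cap H_t$ with the following properties.
\begin{enumerate}
\item Each $\bar x_t$ lies in a disc of radius $\rho$ contained in $Z_{t-1}$.
\item The distances $q_t=\dist(\bar x_t,H_t)$ satisfy $0<q_t\le\alpha\eps^2\rho$ and $\sum_tq_t\ge P-\eps D$.
\item $\sum_{t<N}\|\bar x_{t+1}-\bar x_t\|\le\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
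Discard the rounds with $p_\tau\le\rho$. For each other round $\tau$, choose $0=\sigma_0<\dots<\sigma_m=p_\tau-\rho$ with gaps at most $\alpha\eps^2\rho$. Replace the round by the points $x_\tau+\sigma_{j-1}n_\tau$ and the half-planes $\{y:\ip{n_\tau}{y-x_\tau}\ge\sigma_j\}$, for $j=1,\dots,m$. Property 2 holds because each round loses at most $\rho$. Property 3 holds because the new points appear in order along the path that defines $\Lambda$.

By \eqref{eq:basic}, the half-planes from rounds before $\tau$ contain $S_{\tau-1}+B(0,\rho)$. The point $x_\tau+(\sigma_{j-1}+\rho)n_\tau$ lies on the segment $[x_\tau,x_\tau^+]\subseteq S_{\tau-1}$. The disc of radius $\rho$ around it thus lies in $Z_0$ and in all earlier half-planes, including the first $j-1$ of round $\tau$. It also contains the $j$-th point, which gives property 1.
\end{proof}

\begin{definition}[Phases]
We split $1,\dots,N$ into consecutive phases. Suppose that a phase starts at $s$. Its \emph{radius} $R$ is the largest number in $\{\rho,2\rho,4\rho,\dots\}$ for which some $c$ satisfies
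\[
B(c,R)\subseteq Z_{s-1}\qquad\text{and}\qquad\|\bar x_s-c\|\le(1+\eps)R .
\]
Fix such a $c$. The phase ends at the first $e\ge s$ for which one of the following holds:
\[
\text{(a) }B(c,(1-\eps)R)\not\subseteq Z_e,\qquad\text{(b) }\|\bar x_{e+1}-\bar x_s\|>\eps R,\qquad\text{(c) }e=N .
\]
With the convention $\bar x_{N+1}=\bar x_N$, its movement, perimeter decrease and local area decrease are
\[
\lambda=\sum_{t=s}^e\|\bar x_{t+1}-\bar x_t\|,\qquad\delta=\Per(Z_{s-1})-\Per(Z_e),\qquad A=\Area\big((Z_{s-1}\setminus Z_e)\cap B(\bar x_s,3R)\big).
\]
\end{definition}

The radius exists by Lemma~\ref{lem:small}, and $\rho\le R\le D$.

\begin{lemma}[One phase]\label{lem:phase}
Every phase satisfies
\[
\sum_{t=s}^eq_t\le\frac\alpha2\lambda+(1+16\eps)^{3/2}\,\frac\delta\alpha+\frac A{\eps^2R}+3\alpha\eps^2R .
\]
\end{lemma}

\begin{proof}
The first and last cuts contribute at most $2\alpha\eps^2R$. It remains to bound the cuts with $s<t<e$, so assume $e\ge s+2$. The inequality is homogeneous, so take $R=1$. Choose coordinates with $c=0$ and $\bar x_s=(0,-b)$, $b\ge0$. For $s\le t<e$, we have $B(0,1-\eps)\subseteq Z_t$ and $\|\bar x_t-\bar x_s\|\le\eps$. Since $\bar x_s\notin Z_s$, we have $1-\eps<b\le1+\eps$. Put $\psi=4\sqrt\eps$.

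Consider a half-plane that contains $B(0,1-\eps)$ and whose interior misses a point of $B(\bar x_s,4\eps)$. Its inward unit normal $n$ satisfies $\ip n{\bar x_s}\le-(1-\eps)+4\eps$. So the second coordinate of $n$ is at least $(1-5\eps)/(1+\eps)\ge1-6\eps$. Since $(1-6\eps)^{-2}-1\le16\eps$, we conclude:
\begin{equation}\label{eq:flat}
\text{such a half-plane is the region above a line with slope in }[-\psi,\psi].
\end{equation}
This applies in particular to $H_t$ for $s\le t<e$.

For $s\le t<e$ and $|y|\le2\eps$, consider the lowest point of $Z_t$ with abscissa $y$. Its height is at most $-(1-2\eps)$, because $Z_t\supseteq B(0,1-\eps)$. Its height is at least $-b-2\eps\psi\ge-b-\eps$, because $Z_t\subseteq H_s$ and $\bar x_s\notin H_s$. So this point lies in $B(\bar x_s,4\eps)$. By \eqref{eq:flat}, $Z_t$ has a supporting line there with slope in $[-\psi,\psi]$. It follows that the admissible function
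\[
F_t(y)=\min_{(y',v)\in Z_t}\big(v+\psi|y-y'|\big)
\]
agrees with the lower boundary of $Z_t$ on $[-2\eps,2\eps]$.

Write $\bar x_t=(z_t,v_t)$, so that $|z_t|\le\eps$. For $s<t<e$, we have $F_{t-1}(z_t)\le v_t$ because $\bar x_t\in Z_{t-1}$, and $F_t(z_t)\ge v_t+q_t$ because $Z_t\subseteq H_t$. Apply Lemma~\ref{lem:window} to $F_s\le\dots\le F_{e-1}$ with $w=\eps^2$, and consider its four terms.

The movement term is at most $\alpha\lambda/2$, and the last term is $\alpha\eps^2$. Each interval $[z_t-w,z_t+w]$ lies in $[-2\eps,2\eps]$, where the region between the graphs of $F_{t-1}$ and $F_t$ lies in $(Z_{t-1}\setminus Z_t)\cap B(\bar x_s,4\eps)$. So the third term is at most $A/\eps^2$. Finally, $F_t^*(u)=h_{Z_t}(u,-1)$ for $|u|\le\psi$. Substituting $u=\tan\vartheta$ and using Cauchy's formula,
\[
\int_{-\psi}^\psi(F_s^*-F_{e-1}^*)\,du=\int_{|\tan\vartheta|\le\psi}(h_{Z_s}-h_{Z_{e-1}})(\sin\vartheta,-\cos\vartheta)\,\frac{d\vartheta}{\cos^3\vartheta}\le(1+\psi^2)^{3/2}\,\delta ,
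\]
where $\vartheta$ ranges within $(-\pi/2,\pi/2)$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:plane}(i)}

\begin{proof}
We first absorb the term $3\alpha\eps^2R$ of Lemma~\ref{lem:phase}. If the phase ends by (a), then $H_e$ cuts a cap of height more than $\eps R$ from $B(c,R)$. This cap contains an open disc of diameter $\eps R$ and lies in $B(\bar x_s,3R)$. So $A\ge\pi\eps^2R^2/4$, and the term is at most $A/(\eps^2R)$. If the phase ends by (b), then $\lambda>\eps R$, and the term is at most $3\eps\alpha\lambda$. Case (c) occurs once, and there the term is at most $3D$.

Next we sum the areas. Fix a radius $R$, and let $r$ be the least number of the form $2^j\rho$ with $r\ge3R/\eps$, so that $R<r<6R/\eps$. In a phase of radius $R$, the disc $B(\bar x_s,3R)$ is disjoint from $Z_{s-1}^{\circ r}$. Indeed, otherwise some disc $B(c',r)\subseteq Z_{s-1}$ would satisfy $\|\bar x_s-c'\|\le r+3R\le(1+\eps)r$, contradicting the maximality of $R$. The sets $Z_t^{\circ r}$ decrease with $t$. By Lemma~\ref{lem:area}, the sum of $A$ over all phases of radius $R$ is therefore at most $6R\,\Per(Z_0)/\eps$.

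There are at most $1+\log_2(T/\eps)$ possible radii. Also $\Per(Z_0)\le(1+\pi\eps)\Per(\cX)$. Summing Lemma~\ref{lem:phase} over all phases and using Lemma~\ref{lem:small}, we get
\[
P\le(1+C_1\eps)\Big(\frac\alpha2\Lambda+\frac{\Per(\cX)}\alpha\Big)+C_1D\,\eps^{-3}\log(T/\eps)
\]
for an absolute constant $C_1$.

Let $\eps_0=\min\{1/100,1/C_1\}$, and choose $\alpha=\min\{\eps,\sqrt{2\Per(\cX)/E_T}\}$. Then
\[
\frac\alpha2E_T+\frac{\Per(\cX)}\alpha\le\sqrt{2\Per(\cX)E_T}+\frac{\pi D}\eps,\qquad(1+C_1\eps)\frac\alpha2P\le\eps P .
\]
Substitute \eqref{eq:length}, move $\eps P$ to the left, and divide by $1-\eps$. The claim follows from \eqref{eq:basic}.
\end{proof}

\subsection{A Matching Lower Bound: Proof of Theorem~\ref{thm:plane}(ii)}

The upper bound in (ii) follows from (i) with $\eps=1/\log T$. For the lower bound we use the following form of the adversary of \citet{BMVb}, valid in any dimension.

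\begin{lemma}[Steering]\label{lem:steer}
Let $v_0,\dots,v_N\in\cX$, and let $H_0,\dots,H_{N-1}$ be closed half-spaces with $v_{s'}\in H_s$ whenever $s'>s$. Suppose that $\ell_t$ is nonincreasing and
\begin{equation}\label{eq:budget}
\sum_{t=2N+1}^T\ell_t>D+\sum_{s<N}\|v_{s+1}-v_s\| .
\end{equation}
Then there is a feasible instance with linear losses and affine constraints on which Algorithm~\ref{alg} incurs the violations $G\,\dist(v_s,H_s)$, $0\le s<N$, in $N$ distinct rounds.
\end{lemma}

\begin{proof}
Treat the targets $v_0,\dots,v_{N-1}$ in order. The current target $v_s$ always lies in the current feasible set.

While $x_t\ne v_s$, let $g_t\equiv0$, and let $f_t$ be linear with gradient $G(x_t-v_s)/\max\{\ell_t,\|x_t-v_s\|\}$. The iterate moves toward $v_s$ by $\min\{\ell_t,\|x_t-v_s\|\}$, along a feasible segment. When $x_t=v_s$, let $f_t\equiv0$, let $g_t$ be $G$ times the signed distance to $H_s$, and pass to the next target. Since $v_{s+1}\in S_t$, we have $\|x_{t+1}-v_{s+1}\|\le\|v_s-v_{s+1}\|$. After the last cut, use zero functions. The point $v_N$ is feasible throughout.

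The total distance travelled toward targets is at most the right side of \eqref{eq:budget}. Until the last cut, all but at most $2N$ rounds are steps of full length $\ell_t$. If the cuts were unfinished after round $T$, these steps would total at least the left side of \eqref{eq:budget}, which is impossible.
\end{proof}

The targets will sweep back and forth along short circular arcs. Each cut is tangent, behind the current target, to the circle of the next sweep. A similar backward tangent appears in the extremal planar spirals of \citet{MP91}.

\begin{proof}[Proof of the lower bound]
Assume that $0$ is interior to $\cX$, and fix $\eps\in(0,1/2)$.

\emph{Blocks.} Choose a convex polygon $Q$ with $0$ in its interior, and $r>0$, such that $Q+B(0,r)\subseteq\cX$ and $\Per(Q)\ge(1-\eps)\Per(\cX)$. Write $h=h_Q>0$. By Cauchy's formula and the continuity of $h$, there are disjoint closed arcs $U_1,\dots,U_m$ of the unit circle, of positive lengths $|U_j|$, with two properties. Each $U_j$ lies in the normal cone of a vertex $o_j$ of $Q$, and
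\[
W:=\sum_j|U_j|\,h_j\ge(1-2\eps)\Per(\cX),\qquad\text{where }h_j=\min_{U_j}h .
\]
Let $\omega\in(0,\pi/2)$ be a lower bound on the angle between distinct arcs. Choose an integer $J$ such that $\delta_j:=h_j/J\le r(1-\cos\omega)$ for all $j$.

We process the blocks $(i,j)$, with $0\le i<J$ and $1\le j\le m$, in lexicographic order. Block $(i,j)$ has center $c=(1-i/J)o_j$. Its targets will have the form $c+\varrho u$, and its half-planes the form $\{y:\ip u{y-c}\le\varrho\}$, always with $u\in U_j$ and $r-\delta_j\le\varrho\le r$. All targets thus lie in $\cX$. A half-plane of this block with normal $u$ contains every $y$ with
\begin{equation}\label{eq:block}
\ip uy\le(1-i/J)h(u)+r-\delta_j .
\end{equation}
A target in a block with larger $i$ has $\ip uy\le(1-(i+1)/J)h(u)+r$. A target in another block with the same $i$ has $\ip uy\le(1-i/J)h(u)+r\cos\omega$. Both satisfy \eqref{eq:block}. So does the origin, which we take as the final point $v_N$.

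\emph{Inside a block.} Let $\alpha>0$ be small, let $\phi=\eps\alpha$, and put $r_k=r\cos^k\alpha$. Write $u(\vartheta)=(\cos\vartheta,\sin\vartheta)$. Take a longest progression of angles with spacing $\phi$ in $U_j$ that stays at distance at least $\alpha$ from both ends of $U_j$. For every $k\ge0$ with $r_{k+1}\ge r-\delta_j$, sweep $k$ visits the points $c+r_ku(\vartheta)$ at these angles. It does so in increasing order for even $k$ and in decreasing order for odd $k$.

In an increasing sweep, the half-plane attached to the target at angle $\vartheta$ is
\[
\{y:\ip{u(\vartheta+\phi-\alpha)}{y-c}\le r_k\cos\alpha\}.
\]
In a decreasing sweep, use $u(\vartheta-\phi+\alpha)$ instead. This half-plane contains $B(c,r_{k+1})$, and hence all later sweeps of the block. It contains the later targets of the same sweep, because their directions differ from its normal by an angle in $[\alpha,\alpha+\pi]$. Its distance from the current target is
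\[
r_k\big(\cos(\alpha-\phi)-\cos\alpha\big)\ge r_k\,\phi\sin(\alpha-\phi).
\]

\emph{Totals.} Let $\alpha\to0$ with everything else fixed. Since $r_k-r_{k+1}=r_k(1-\cos\alpha)$, the radii of the sweeps in a block sum to $(2+o(1))\delta_j/\alpha^2$. Each sweep has $(1+o(1))|U_j|/\phi$ targets. Moving between sweeps and between blocks costs $O(1)$ in total. Summing over the blocks, we obtain $N=O(\alpha^{-3})$ and
\[
\sum_s\|v_{s+1}-v_s\|\le(2+o(1))\frac W{\alpha^2},\qquad\sum_s\dist(v_s,H_s)\ge(2-o(1))(1-\eps)\frac W\alpha .
\]
Choose $\alpha$ so that $2W/\alpha^2=(1-\eps)E_T$. Since $E_T=\Theta(T^{1-\beta})$ and $\beta>1/3$, we have $N=O(T^{3(1-\beta)/2})=o(T)$. Hence $\sum_{t\le2N}\ell_t=o(E_T)$, and \eqref{eq:budget} holds for large $T$. Lemma~\ref{lem:steer} gives an instance with
\[
\CCV_{[1:T]}\ge(1-o(1))(1-\eps)^{3/2}\,G\sqrt{2WE_T}.
\]
Since $\eps$ was arbitrary, the proof is complete.
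\end{proof}

\section{The Violation Profile in Every Dimension}

Let $\CCV^{(K)}$ be the sum of the $K$ largest values of $(g_t(x_t))^+$, so that $\CCV^{(T)}=\CCV_{[1:T]}$. For $K,L\ge1$, define
\begin{equation}\label{eq:V}
V_d(K,L)=\min_{0\le k\le d-1}\Big(L^{2^{d-k}-2}\,K^k\Big)^{1/(2^{d-k}+k)} .
\end{equation}

\begin{theorem}\label{thm:profile}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] There is a constant $C_d$ such that, for all step sizes and all $1\le K\le T$, Algorithm~\ref{alg} satisfies
\[
\CCV^{(K)}\le C_d\,GD\,V_d(K,1+E_T/D).
\]
\item[(ii)] Let $\cX$ be a ball of diameter $D$, and let $\eta_t=D/(Gt^\beta)$ with $0\le\beta<1$. Suppose that $T^{1-\beta}\ge6$ and $1\le K\le T/4$. There is an instance with linear losses and affine constraints on which $K$ rounds each have violation at least
\[
\frac{GD}{48\,d^{3/2}}\cdot\frac{V_d(K,T^{1-\beta})}K .
\]
\end{enumerate}
In particular, for fixed $d$ and $\beta$ and large $T$, the worst-case value of $\CCV^{(K)}$ is $\Theta(GD\,V_d(K,T^{1-\beta}))$, uniformly in $1\le K\le T$.
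\end{theorem}

For $K>T/4$, the last statement follows by applying (ii) with $\lfloor T/4\rfloor$ in place of $K$.

\begin{rem}
We record four consequences, with $G=D=1$.
\begin{itemize}
\item $V_2(K,L)=\min\{L^{1/2},K^{1/3}\}$. So the order $T^{1/3}$ of \citet{BMVa} is attained exactly when $\beta\le1/3$, and the formula in Theorem~\ref{thm:plane}(ii) fails for $\beta<1/3$.
\item $V_3(K,L)=\min\{L^{3/4},L^{2/5}K^{1/5},K^{1/2}\}$. The middle term is the smallest for $L^{4/3}<K<L^{7/4}$.
\item For $\beta=1/2$ and $K=T$, the exponent of $T$ in \eqref{eq:V} is $\frac12-2^{-d}$ for $k=0$, is $\frac12-(2^d+2)^{-1}$ for $k=1$, and is at least $\frac12$ for $k\ge2$. The total CCV is thus $\Theta(T^{1/2-2^{-d}})$, which is $o(\sqrt T)$ in every fixed dimension.
\item The $K$-th largest violation is $O(V_d/K)$, which gives bounds on other norms of the violations. For example, let $d=4$ and $\beta=1/2$. Summing the squares of $\min\{K^{-2/5},T^{1/6}K^{-2/3}\}$ shows that the cumulative squared violation is $O(T^{1/8})$. Part (ii) with $K=\lfloor T^{5/8}\rfloor$ shows that this is tight.
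\end{itemize}
\end{rem}

\subsection{Reducing the Dimension}

\begin{definition}
Let $\cC_n$ be the class of convex $F:\bbR^n\to\bbR$ with $|F(z)-\|z\|_1|\le1$ for all $z$. Let $\Gamma_n(K,L)$ be the supremum of
\[
\sum_{t=1}^K(F_t-F_{t-1})(z_t)
\]
over all $F_0\le\dots\le F_K$ in $\cC_n$ and all $z_1,\dots,z_K\in[-1,1]^n$ with $\sum_{t<K}\|z_{t+1}-z_t\|_1\le L$. Put $\Gamma_n(0,L)=0$.
\end{definition}

We use three simple facts. First, a convex function bounded above by $\|z\|_1+1$ has all its subgradients in $[-1,1]^n$. Second, summation by parts as in \eqref{eq:abel} then gives $\Gamma_n(K,L)\le n+2+L$. Third, any $K'$ terms of such a sum add up to at most $\Gamma_n(K',L)$. Indeed, deleting the other functions $F_t$, $t\ge1$, and their points can only enlarge the remaining increments and shorten the path.

The following estimate starts the induction. It is a standard cap-volume argument in the spirit of \citet{Dud74}, and for $n=1$ it corresponds to the bound of \citet{BMVa}. The proof is in Appendix~\ref{app}.

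\begin{lemma}\label{lem:base}
For $n\ge0$, we have $\Gamma_n(K,L)\le C_nK^{n/(n+2)}$, where $C_n$ depends only on $n$.
\end{lemma}

\begin{lemma}[Dimension reduction]\label{lem:reduce}
For all integers $n,m\ge1$,
\[
\Gamma_n(K,L)\le4n+2+\frac{4L}m+\max_{K_1+\dots+K_{nm}=K}\ \sum_{j=1}^{nm}\Gamma_{n-1}(K_j,L).
\]
\end{lemma}

\begin{proof}
For $F\in\cC_n$, a coordinate $i$ and a slope $a\in[-1,1]$, let
\[
F^{i,a}(z)=\inf_{\sigma\in\bbR}\big(F(z+\sigma e_i)-a\sigma\big)\le F(z).
\]
Write $z_{-i}$ for $z$ with its $i$-th coordinate deleted. Then $F^{i,a}(z)-az_i$ depends only on $z_{-i}$. As a function of $z_{-i}$ it belongs to $\cC_{n-1}$, because partial minimization preserves convexity and $\inf_\sigma(|\sigma|-a\sigma)=0$. Let $a_j=-1+2j/m$, and define
\[
\Psi_F=\max_{1\le i\le n,\ 1\le j\le m}\tfrac12\big(F^{i,a_{j-1}}+F^{i,a_j}\big),\qquad\Phi_F=F-\Psi_F .
\]
The function $\Psi_F$ is convex, $\Phi_F\ge0$, and $\Phi_F(0)\le2$.

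We claim that $\Phi_F$ is $(4/m)$-Lipschitz for the $\ell_1$ norm. Both $F$ and $\Psi_F$ are Lipschitz. So it suffices to show $\|\xi-\zeta\|_\infty\le4/m$ at every $z$ where $\xi=\nabla F(z)$ and $\zeta=\nabla\Psi_F(z)$ exist. If $\Phi_F(z)=0$, then $z$ minimizes $\Phi_F$ and $\xi=\zeta$.

Suppose that $\Phi_F(z)>0$, and fix $i$. The function $\gamma(a)=F(z)-F^{i,a}(z)$ is convex on $[-1,1]$, and $\gamma(\xi_i)=0$. Also $\gamma(\zeta_i)\le\Phi_F(z)$, since
\[
F(z+\sigma e_i)\ge\Psi_F(z+\sigma e_i)\ge\Psi_F(z)+\sigma\zeta_i\qquad\text{for all }\sigma .
\]
If $|\xi_i-\zeta_i|>4/m$, then two consecutive slopes $a_{j-1},a_j$ lie between $\xi_i$ and $\zeta_i$. By convexity, $\frac12(\gamma(a_{j-1})+\gamma(a_j))<\Phi_F(z)$. This contradicts the definition of $\Psi_F$ and proves the claim.

Now take $F_t$ and $z_t$ as in the definition of $\Gamma_n(K,L)$. By \eqref{eq:abel} and the claim, the increments of $\Phi_{F_t}$ sum to at most $2+4n+4L/m$. To bound the increments of $\Psi_{F_t}$, assign round $t$ to a pair $(i,j)$ that attains the maximum in $\Psi_{F_t}(z_t)$. Then $(\Psi_{F_t}-\Psi_{F_{t-1}})(z_t)$ is at most the increment at $z_t$ of $\frac12(F_t^{i,a_{j-1}}+F_t^{i,a_j})$. The linear part in the $i$-th coordinate cancels in this increment. What remains is the increment, at $(z_t)_{-i}$, of a nondecreasing sequence in $\cC_{n-1}$. So a pair that receives $K'$ rounds contributes at most $\Gamma_{n-1}(K',L)$.
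\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:profile}}

\begin{proof}[Proof of (i)]
Here $\lesssim$ hides factors that depend only on the dimension. Suppose that $\Gamma_{n-1}(K,L)\lesssim L^aK^b$ for all $K,L\ge1$, where $a\ge0$ and $0\le b<1$. Lemma~\ref{lem:reduce} and H\"older's inequality give
\[
\Gamma_n(K,L)\lesssim1+L/m+m^{1-b}L^aK^b .
\]
Let $m_0=(L^{1-a}K^{-b})^{1/(2-b)}$. If $m_0\ge1$, take $m=\lceil m_0\rceil$. If $m_0<1$, use $\Gamma_n\lesssim L$ instead. In both cases,
\[
\Gamma_n(K,L)\lesssim L/m_0=L^{(1+a-b)/(2-b)}K^{b/(2-b)} .
\]
This step maps $(a,b)=\big(\frac{q-2}{q+k},\frac k{q+k}\big)$ to the same pair with $2q$ in place of $q$. Lemma~\ref{lem:base} supplies the pair with $q=2$ in dimension $k$. After $d-1-k$ steps we reach $q=2^{d-k}$. Minimizing over $k$,
\begin{equation}\label{eq:gamma}
\Gamma_{d-1}(K,L)\lesssim V_d(K,L).
\end{equation}

We now pass from sets to functions. Translate and scale so that $0\in\cX$ and $D=1/\sqrt d$. Then $\cX$ lies in the unit $\ell_1$ ball. For a coordinate $i$ and a sign $\sigma$, the functions
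\[
F_t(z)=\min_{y\in S_t}\big(\sigma y_i+\|z-y_{-i}\|_1\big),\qquad z\in\bbR^{d-1},
\]
belong to $\cC_{d-1}$ and are nondecreasing in $t$. The points $z_t=(x_t)_{-i}$ form a path of $\ell_1$ length at most $\Lambda/D$.

Assign each round with $p_t>0$ to a coordinate $i$ that maximizes $|n_{t,i}|$, and to the sign $\sigma$ of $n_{t,i}$. By \eqref{eq:basic}, every $y\in S_t$ satisfies
\[
p_t\le|n_{t,i}|\big(\sigma(y_i-x_{t,i})+\|y_{-i}-z_t\|_1\big).
\]
Hence $F_t(z_t)\ge\sigma x_{t,i}+p_t$. On the other hand, $F_{t-1}(z_t)\le\sigma x_{t,i}$ because $x_t\in S_{t-1}$. Apply \eqref{eq:gamma} to each of the $2d$ classes and undo the scaling. For every set $\mathcal T$ of $K$ rounds, we get
\begin{equation}\label{eq:topK}
\sum_{t\in\mathcal T}p_t\lesssim D\,V_d(K,1+\Lambda/D).
\end{equation}

It remains to bound $\Lambda$. The term $k=0$ with $K=T$, together with \eqref{eq:length}, gives
\[
P/D\lesssim\big(1+(E_T+P)/D\big)^{1-2^{1-d}} .
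\]
The exponent is less than one, so $P\lesssim D+E_T$. (This recovers the movement bound of \citet{SS26}.) Thus $1+\Lambda/D\lesssim1+E_T/D$, and (i) follows from \eqref{eq:topK} and \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $n=d-1$ and $L=T^{1-\beta}/6\ge1$. For a real parameter $M\ge1$, put $Q_0=1$ and
\[
\mu_i=\min\big\{\sqrt M,\sqrt{L/Q_{i-1}}\big\},\qquad Q_i=\mu_iQ_{i-1}\qquad(1\le i\le n).
\]
By induction, $Q_i\le L$, $1\le\mu_i\le\sqrt M$, and $\mu_iQ_i\le L$. The product $MQ_n$ is continuous in $M$, equals $1$ at $M=1$, and is unbounded. Choose $M$ with $MQ_n=K$.

The $Q_i$ are nondecreasing. So for some $k\in\{0,\dots,n\}$, the first entry of the minimum is used for $i\le k$ and the second for $i>k$. Then $Q_k=M^{k/2}$ and $Q_n/L=(Q_k/L)^{2^{k-n}}$. Substituting $M=K/Q_n$, we find
\begin{equation}\label{eq:Qn}
Q_n^{\,2^{d-k}+k}=L^{2^{d-k}-2}K^k,\qquad\text{and so}\qquad Q_n\ge V_d(K,L)\ge\tfrac16V_d(K,T^{1-\beta}).
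\end{equation}

\emph{Targets.} List the integer vectors $(j,\kappa_1,\dots,\kappa_n)$ with $j\ge0$ and $0\le\kappa_i\le\mu_i$ in lexicographic order. Keep the first $K+1$, indexed by $s=0,\dots,K$. The digit $\kappa_i$ takes more than $\mu_i$ values, so $j\le K/Q_n=M$. To the $s$-th vector attach
\[
v_s=\big(\mu_1\kappa_1,\dots,\mu_n\kappa_n,\ \|\kappa\|^2+j\big),\qquad A_s(y)=j+1-\|\kappa\|^2+\sum_{i=1}^n\frac{2\kappa_i}{\mu_i}y_i-y_d ,
\]
and let $H_s=\{A_s\le0\}$. If $v_{s'}$ comes from $(j',\kappa')$, then
\[
A_s(v_{s'})=1+j-j'-\|\kappa-\kappa'\|^2 .
\]
This equals $1$ for $s'=s$ and is at most $0$ for $s'>s$. Since $\|\nabla A_s\|\le2\sqrt d$, we have $\dist(v_s,H_s)\ge1/(2\sqrt d)$. Also $\|v_s\|\le(2n+1)M\le2dM$.

\emph{Length.} The digit $\kappa_i$ changes at most $K/\prod_{l>i}\mu_l=MQ_i$ times. It starts at zero, stays nonnegative and rises by at most one at a time, so its total variation is at most $2MQ_i$. Each unit of this variation moves $v_s$ by at most $3\mu_i$. Adding the variation of $j$,
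\[
\sum_{s<K}\|v_{s+1}-v_s\|\le M+6M\sum_{i=1}^n\mu_iQ_i\le6dML .
\]

Center $\cX$ at the origin and scale the configuration by $D/(4dM)$. The targets then lie in $\cX$, and their path has length at most $\frac32LD$. Since $K\le T/4$,
\[
\sum_{t=2K+1}^T\ell_t\ge\tfrac12DT^{1-\beta}=3LD>D+\tfrac32LD .
\]
Lemma~\ref{lem:steer} yields $K$ violations, each at least $GD/(8d^{3/2}M)=GDQ_n/(8d^{3/2}K)$. Now apply \eqref{eq:Qn}.
\end{proof}

\section{Conclusions}

For the usual step size, the worst-case CCV of OGD+Projection on a planar domain with nonempty interior is $(2+o(1))G\sqrt{D\,\Per(\cX)}\,T^{1/4}$. This replaces the bound $4GDT^{1/3}$ by an asymptotically exact one. In every fixed dimension, the function $V_d$ describes, up to constant factors, how much violation can be concentrated in any given number of rounds.

Two questions remain. We do not know the true order of the second term in the plane. We also do not know the leading constant for $d\ge3$, where the upper bound loses a constant factor in each step of the induction.

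\appendix
\section{Proof of Lemma~\ref{lem:base}}\label{app}

\begin{proof}
For $n=0$ the sum telescopes and is at most $2$. Let $n\ge1$, put $\Delta_t=(F_t-F_{t-1})(z_t)\in[0,2]$, and define
\[
\varphi_t(v)=\sup_y\big(\ip vy-F_t(y)-\tfrac12\|y\|^2\big).
\]
These functions are nonincreasing in $t$, and $\varphi_0-\varphi_K\le2$. Take $\xi\in\partial F_t(z_t)$, and let $v_t=z_t+\xi\in[-2,2]^n$. The inequality $F_t(y)\ge F_t(z_t)+\ip\xi{y-z_t}$ gives, for every $v$,
\[
\varphi_t(v)\le\ip v{z_t}-F_t(z_t)-\tfrac12\|z_t\|^2+\tfrac12\|v-v_t\|^2 .
\]
Choosing $y=z_t$ in the definition of $\varphi_{t-1}$, we deduce that
\[
\varphi_{t-1}(v)-\varphi_t(v)\ge\Delta_t-\tfrac12\|v-v_t\|^2 .
\]
So the decrease is at least $\Delta_t/2$ on the ball $B(v_t,\sqrt{\Delta_t})\subseteq[-4,4]^n$. Integrating over this cube and summing over $t$ bounds $\sum_t\Delta_t^{(n+2)/2}$ by a constant that depends only on $n$. H\"older's inequality then gives $\sum_t\Delta_t\le C_nK^{n/(n+2)}$.
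\end{proof}

\end{document}
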